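# Almost every nonlinear optimization with least constraint violations is a regular nonlinear program

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an objective over the points that violate a system of nonconvex constraints as little as possible. We fix an arbitrary model structure (sparsity pattern, linear data and nested subexpressions) and an arbitrary convex semialgebraic measure of violation. For almost every perturbation that preserves this structure, the bilevel problem is equivalent to a single-level program satisfying Robinson's constraint qualification. The program is obtained by freezing the arguments of a uniquely determined set of nonlinear terms, called the core. Its KKT conditions hold at every local solution and at every limit of stationary points of the penalty function. For polyhedral measures we give a necessary and sufficient second-order condition and characterize exactness of the penalty function. For sparse constraints and the $\ell_1$ measure, exactness is a bipartite matching condition. Finally, we give an SQP method that reduces the penalty parameter only finitely often and converges quadratically, even when the penalty is not exact and the minimizers of the violation are not isolated.

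## 1. Introduction

We study the nonlinear program
$$\min\ f(x)\quad\text{s.t.}\quad h(x)=0,\ \ g(x)\ge0, \tag{1.1}$$
where $x\in\mathbb R^n$ and the constraints are smooth, possibly nonconvex and possibly inconsistent. Let $c$ measure their violation, the main example being $c(x)=\|h(x)\|_1+\|\max\{0,-g(x)\}\|_1$. The **optimization with least constraint violations** is
$$\min\ f(x)\quad\text{s.t.}\quad x\in\operatorname{argmin}c. \tag{1.2}$$
We call $x^*$ a **local solution** if it is a local minimizer of $c$ and $f(x)\ge f(x^*)$ for all nearby $x$ with $c(x)=c(x^*)$.

Liu and Dai [20] approach (1.2) through the penalty function $P_\rho=\rho f+c$. They call a stationary point of $c$ **DL-stationary** if it also satisfies the first-order equations of $P_\rho$ for some $\rho>0$. Their **DZ-stationary** points correspond to $\rho=0$, so that condition does not involve $f$.

A small example shows what remains to be explained:
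$$\min\ (x_1-1)^2+(x_2-2)^2\quad\text{s.t.}\quad x_1^2+1=0,\ \ x_2-x_1\ge0. \tag{1.3}$$
Here $\operatorname{argmin}c=\{0\}\times[0,\infty)$ and the solution is $(0,2)$. Every point of the half-line is DZ-stationary, and none is DL-stationary. If $\varepsilon x_2$ is added to the first constraint, with $\varepsilon>0$ small, the solution jumps to $(-\varepsilon/2,-\varepsilon/2)$. The problem thus looks degenerate and ill-posed. Yet the half-line survives small changes of the coefficients, provided $x_2$ stays out of the first constraint. Is there a regular problem behind such examples?

Infeasible stationary points go back to Burke and Han [8]. Byrd, Curtis and Nocedal [9] and Burke, Curtis and Wang [6] proved rapid convergence to them under conditions that isolate the limit among the minimizers of $c$. The objective then has nothing to select. Dai and Zhang [11] introduced (1.2) and derived stationarity conditions from a complementarity reformulation, and in [12] they treated convex problems by the augmented Lagrangian method. Liu and Dai [20] obtained rapid convergence with $\rho$ bounded away from zero when the limit is DL-stationary. Fast convergence to nonisolated minimizers is known under error bounds, see Rebjock and Boumal [22] and Lee and Wright [19], but those results do not select a minimizer by a second objective.

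For feasible problems, the usual regularity assumptions are justified by the genericity theorems of Spingarn and Rockafellar [24], Bolte, Daniilidis and Lewis [2], and Drusvyatskiy, Ioffe and Lewis [15]. These theorems add a linear term in all variables. Applied to $c$, such a term isolates the minimizers and removes the selection problem.

We perturb each nonlinear term only by an affine function of its own arguments, and the objective by a linear function. All other linear data stay fixed and may be degenerate. For almost every such perturbation we prove the following.

1. Problem (1.2) is equivalent to a single-level program satisfying Robinson's constraint qualification (Theorem 3.5). This holds for every convex semialgebraic measure, including the $\ell_1$ measure of [20] and the $\ell_2$ measure of [11].
2. The KKT conditions of that program are necessary, are nondegenerate, and hold at all limits of the penalty method (Theorem 3.6). Under a compactness assumption, the solution is unique and depends smoothly on the data (Corollary 3.7).
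3. For polyhedral measures, a second-order condition characterizes the local solutions (Theorem 4.2), and a dimension count characterizes exactness (Theorem 4.3). For sparse constraints, a local solution is DL-stationary exactly when every maximum matching between active constraints and variables covers all variables of the violated constraints (Corollary 4.4).
4. An SQP method converges globally and quadratically with $\rho$ bounded away from zero, whether or not the limit is DL-stationary (Theorem 6.2).

Several ideas are borrowed. The use of Sard's theorem on the graph of a subdifferential follows [15]. Element functions come from Griewank and Toint [18], and the matching structure from Dulmage and Mendelsohn [16]. Locating infeasibility by nonzero multipliers is established practice [10], and our reduction resembles one step of facial reduction [5]. The link between weak sharp minima and exactness is classical [7, 13].

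Section 2 defines the core and gives examples. Section 3 proves the reduction, and Section 4 treats exactness. The algorithm is stated in Section 5 and analyzed in Section 6.

Smooth means $C^\infty$. The matrix $\nabla G$ has the gradients of the components of $G$ as its columns, and $G_R$ collects the components indexed by $R$. The normal cone of a convex set $Q$ at $z$ is $N_Q(z)$. Facts on semialgebraic sets are taken from [1], and standard optimality conditions from [4].

## 2. The core of a stationary point and some illustrative examples

We describe the constraints as they are evaluated. Put $z=(x,y)\in\mathbb R^{n+m}$, and let
$$y_i=\varphi_i(A_iz),\qquad i=1,\dots,m. \tag{2.1}$$
Each **element** $\varphi_i:\mathbb R^{n_i}\to\mathbb R$ is smooth, and the linear map $A_i$ involves only $x,y_1,\dots,y_{i-1}$. Thus (2.1) defines a smooth map $z(x)$. We assume that
$$c(x)=\Psi(z(x)),\qquad \Psi:\mathbb R^{n+m}\to[0,\infty)\ \text{convex and semialgebraic}.$$
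If $h$ and $g$ are affine in $z$, this covers the $\ell_1$, $\ell_2$, squared $\ell_2$ and $\ell_\infty$ measures. It also covers distances to second-order and semidefinite cones. In the **plain sparse model**, each constraint is one element and $A_i$ selects a set $X_i$ of the variables $x_j$.

The maps $A_i$ and $\Psi$ are never perturbed. Given arbitrary smooth $f^0$ and $\varphi_i^0$, we set
$$f(x)=f^0(x)+p_0^Tx,\qquad \varphi_i(\xi)=\varphi_i^0(\xi)+p_i^T\xi+q_i. \tag{2.2}$$
"Almost every" refers to Lebesgue measure on $\theta=(p_0,p,q)$. We also regard $f$ as a function of $z$.

Let $G_i(z)=y_i-\varphi_i(A_iz)$. The matrix $\partial G/\partial y$ is unit triangular, so $\nabla G$ has full column rank. By the chain rule, $0\in\partial c(x)$ if and only if
$$\nabla G(z)\lambda\in\partial\Psi(z),\qquad z=z(x), \tag{2.3}$$
for some $\lambda\in\mathbb R^m$.

**Definition 2.1.** A point $x$ satisfying (2.3) is *stationary*, with *multiplier* $\lambda$. The *core* is $C=\{i:\lambda_i\ne0\}$, and $R$ denotes its complement.

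For any $C\subset\{1,\dots,m\}$, let $\nu=\sum_{i\in C}(n_i+1)$ and $\Pi z=(A_iz,y_i)_{i\in C}\in\mathbb R^\nu$. We write points of $\mathbb R^\nu$ as $\omega=(\xi_i,\eta_i)_{i\in C}$ and define
$$\Psi_C(\omega)=\inf\{\Psi(z):\Pi z=\omega\},\qquad Q(\omega)=\{z:\Pi z=\omega,\ \Psi(z)=\Psi_C(\omega)\}.$$
The function $\Psi_C$ is convex, finite on the range of $\Pi$, and $+\infty$ elsewhere. The set $Q(\omega)$ is closed and convex. Let $\Gamma$ be the graph of $\partial\Psi_C$. Then
$$\Pi^Tw\in\partial\Psi(z)\iff(\Pi z,w)\in\Gamma\ \text{ and }\ z\in Q(\Pi z), \tag{2.4}$$
because both sides say that $z$ minimizes $\Psi-w^T\Pi$.

Let $x^*$ be stationary with core $C$, and put $z^*=z(x^*)$, $\omega=\Pi z^*$ and $Q=Q(\omega)$. The **core problem** is
$$\min\ \Psi_C\quad\text{on}\quad M=\{(\xi_i,\eta_i)_{i\in C}\in\operatorname{range}\Pi:\ \eta_i=\varphi_i(\xi_i),\ i\in C\}. \tag{2.5}$$
The **reduced problem** is
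$$\min\ f(z)\quad\text{s.t.}\quad z\in Q,\ \ G_R(z)=0. \tag{2.6}$$
In the plain sparse model with the $\ell_1$ measure, (2.6) freezes the variables of the core constraints, deletes those constraints, and keeps all the others.

**Definition 2.2.** A stationary point $x^*$ is a *core KKT point* if $\nabla G_R(z^*)\mu-\nabla f(z^*)\in N_Q(z^*)$ for some $\mu\in\mathbb R^R$.

The following examples use the $\ell_1$ measure.

**Example 2.3.** In (1.3) the core is the first constraint. The reduced problem fixes $x_1=0$ and keeps $x_2\ge0$. The only core KKT point is the solution $(0,2)$.

**Example 2.4.** Let $y_1=x_1^2+x_2^2+x_3$ and $y_2=-x_3^2$, with constraints $y_1-2=0$ and $y_2-y_1+1=0$. Adding the constraints gives $c\ge1+x_3^2$. The minimizers of $c$ form the annulus $x_3=0$, $1\le x_1^2+x_2^2\le2$.

The multiplier is $\lambda=(0,-1)$, so the first element is outside the core although it occurs in both constraints. The annulus is the preimage under $z(\cdot)$ of the polyhedron $Q=\{x_3=y_2=0,\ 1\le y_1\le2\}$.

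**Example 2.5.** Let $f=-2x_1-6x_2$ and $h=1+x_2^2(x_1^2+x_2^2)$. At $x_\rho=\rho^{1/3}(1,1)$ the gradient of $P_\rho$ vanishes, and its Hessian is $\rho^{2/3}\begin{pmatrix}2&4\\4&14\end{pmatrix}\succ0$. These strict local minimizers tend to the origin, where $f$ is not even stationary on $\operatorname{argmin}c=\{x_2=0\}$.

By homogeneity and the inverse function theorem, this failure persists under small linear changes of $f$ and constant changes of $h$. Hence the parameters $p_i$ in (2.2) cannot be omitted.

When $\Psi$ is **polyhedral**, it is a maximum of finitely many affine functions. A **cell** is then a maximal set on which the same functions attain the maximum. Cells are relatively open polyhedra on which $\partial\Psi$ is constant. The subspace parallel to the cell of $z$ is
$$L(z)=\{d:\Psi'(z;d)=-\Psi'(z;-d)\},$$
and $L(z')\supset L(z)$ for all $z'$ near $z$.

## 3. The reduced problem and the optimization with least constraint violations

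### 3.1. Generic properties of the core

Fix $C$. By Minty's theorem [21], $(\omega,w)\mapsto\omega+w$ is a homeomorphism of $\Gamma$ onto $\mathbb R^\nu$. We write $\gamma=(\omega,w)$.

By Hardt's theorem [1, Theorem 9.3.2], $\Gamma$ has a finite semialgebraic partition such that the family of sets $Q(\omega)$ is topologically a product over each piece. Refine the partition so that the pieces are smooth manifolds. If $\Psi$ is polyhedral, refine it so that, for each cell $F$, the property $\omega\in\Pi F$ is constant on each piece.

Let $\Gamma^\circ$ be the union of the interiors of the pieces relative to $\Gamma$. It is a smooth $\nu$-manifold, and $\dim(\Gamma\setminus\Gamma^\circ)<\nu$. If $\gamma_k\to\gamma\in\Gamma^\circ$ in $\Gamma$, the product structure shows that
$$\text{every point of }Q(\omega)\text{ is a limit of points of }Q(\omega_k). \tag{3.1}$$
If in addition $z_k\to z\in Q(\omega)$ and $v_k\to v$, it follows that
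$$v_k^T(z'-z_k)\le0\ \text{ for all }k\text{ and all }z'\in Q(\omega_k)\quad\Longrightarrow\quad v\in N_{Q(\omega)}(z). \tag{3.2}$$

**Lemma 3.1.** *Let $\mathcal S$ be semialgebraic. Let $\mathcal S^\circ$ be a relatively open semialgebraic subset that is a smooth $k$-manifold, with $\dim(\mathcal S\setminus\mathcal S^\circ)<k$. Let $E(u,\mu,\theta)\in\mathbb R^{k+r}$ be smooth, where $\mu\in\mathbb R^r$, and suppose its derivative in $(\mu,\theta)$ is surjective whenever $u\in\mathcal S$. Then, for almost every $\theta$, every zero of $E(\cdot,\cdot,\theta)$ on $\mathcal S\times\mathbb R^r$ lies in $\mathcal S^\circ\times\mathbb R^r$, and the derivative along this manifold is nonsingular there.*

*Proof.* Partition $\mathcal S\setminus\mathcal S^\circ$ into finitely many smooth manifolds. By the parametric transversality theorem, for almost every $\theta$, zero is a regular value on the product of $\mathbb R^r$ with each of them and with $\mathcal S^\circ$. On a manifold of dimension below $k+r$, this means that there are no zeros. ∎

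We call such zeros **nondegenerate**. They are isolated, and they continue smoothly with $\theta$.

Write $w=(\sigma_i,\lambda_i)_{i\in C}$. The **core system** is
$$(\omega,w)\in\Gamma,\qquad \eta_i=\varphi_i(\xi_i),\quad \sigma_i+\lambda_i\nabla\varphi_i(\xi_i)=0,\quad\lambda_i\ne0\quad(i\in C). \tag{3.3}$$
The *value* of a solution is $\Psi_C(\omega)$. Let $a_i(\omega)$ be the gradient of $\eta_i-\varphi_i(\xi_i)$. The equations for $\sigma$ say that $w=\sum_C\lambda_ia_i(\omega)$, and $\nabla G_i(z)=\Pi^Ta_i(\Pi z)$ for $i\in C$. By (2.4), a stationary point $x$ with core $C$ therefore gives a solution of (3.3) of value $c(x)$.

**Lemma 3.2.** *For almost every $(p,q)$ the following hold for all $C$.*

*(1) Every solution $\gamma$ of (3.3) lies in $\Gamma^\circ$ and is nondegenerate.*

*(2) Different pairs $(C,\gamma)$ have different values.*

*(3) If $\gamma$ solves (3.3), $z\in Q(\omega)$ and $G_R(z)=0$, then Robinson's constraint qualification holds:*
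$$\nabla G_R(z)\mu\in N_{Q(\omega)}(z)\quad\Longrightarrow\quad\mu=0. \tag{3.4}$$

*(4) If $\Psi$ is polyhedral, then at these points $\nabla G_R(z)^T$ maps $L(z)\cap\ker\Pi$ onto $\mathbb R^R$, and $\nabla G(z)^T$ maps $L(z)$ onto $\mathbb R^m$.*

*Proof.* Here and below, the exceptional sets are projections of Borel sets. They are therefore Lebesgue measurable, and Fubini's theorem applies.

(1) When all $\lambda_i\ne0$, the $\nu$ equations in (3.3) have a nonsingular derivative in $(p_i,q_i)_{i\in C}$. Apply Lemma 3.1 to the part of $\Gamma$ where all $\lambda_i\ne0$.

(2) The nondegenerate solutions, for all parameters, are covered by countably many smooth branches defined on open sets. The subgradient inequalities
$$w^T(\omega'-\omega)\le\Psi_C(\omega')-\Psi_C(\omega)\le w'^T(\omega'-\omega)$$
show that the value along a branch has differential
$$w^Td\omega=\sum_{i\in C}\lambda_i\big(d\eta_i-\nabla\varphi_i^Td\xi_i\big)=\sum_{i\in C}\lambda_i\big(\xi_i^Tdp_i+dq_i\big).$$
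This differential determines $C$, then $\lambda_i$ and $\xi_i$, and hence $\gamma$. Two $C^1$ functions have equal differentials almost everywhere on the set where they agree. Applying this to each pair of branches proves (2).

(3) Fix $p$ and $q_C$ such that (1) holds for $C$. System (3.3) has countably many solutions, and neither they nor the sets $Q(\omega)$ depend on $q_R$. Partition each $Q(\omega)$ into finitely many smooth manifolds. By Sard's theorem, for almost every $q_R$, zero is a regular value of $G_R$ on each of these manifolds. A vector in $N_{Q(\omega)}(z)$ is orthogonal to the manifold through $z$, so (3.4) follows.

(4) By (2.4), $Q(\omega)$ is a union of sets $F\cap\Pi^{-1}(\omega)$ with $F$ a cell. Using this partition in (3) gives the first claim. Sard's theorem for $G$ on each cell, with parameter $q$, gives the second. ∎

From now on $(p,q)$ is as in Lemma 3.2. By part (2), the multiplier of a stationary point is unique.

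In the next two lemmas, functions evaluated along a sequence may be taken with arbitrary parameters $\theta_k\to\theta$.

**Lemma 3.3.** *Let $\gamma$ solve (3.3), and let $\gamma_k\to\gamma$ in $\Gamma$. Every $z\in Q(\omega)$ with $G_R(z)=0$ is a limit of points $z_k\in Q(\omega_k)$ with $G_R(z_k)=0$.*

*Proof.* If $R=\emptyset$, this is (3.1). Otherwise, (3.4) and separation show that zero is interior to $\nabla G_R(z)^T(Q(\omega)-z)$. Choose a simplex in $Q(\omega)$ with $|R|+1$ vertices whose image under the linearization of $G_R$ at $z$ contains zero in its interior.

Contract the simplex toward $z$ by a sufficiently small factor. Then $G_R$ has nonzero degree on it. This persists when the vertices are replaced by nearby points of $Q(\omega_k)$, which exist by (3.1). The new simplex lies in $Q(\omega_k)$ by convexity and contains a zero of $G_R$. The contraction factor can be arbitrarily small, so the claim follows. ∎

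The next lemma separates the two scales of the multipliers. It excludes the behavior in Example 2.5.

**Lemma 3.4.** *Let $z_k\to z^*=z(x^*)$ and $0\le\rho_k\to0$. Suppose that*
$$\rho_k\nabla f(z_k)+s_k=\nabla G(z_k)\lambda^k+e_k,\qquad s_k\in\partial\Psi(z_k),\qquad \|e_k\|\le\varepsilon_k\rho_k, \tag{3.5}$$
*where $\varepsilon_k\to0$. Then $x^*$ is stationary and $\lambda^k$ tends to its multiplier. With $C,R$ taken at $x^*$, we have $\|\lambda_R^k\|=O(\rho_k)$. If all $\rho_k>0$, every cluster point $\mu$ of $\lambda_R^k/\rho_k$ satisfies the condition of Definition 2.2.*

*Proof.* The $s_k$ are bounded and $\nabla G(z^*)$ has full column rank, so the $\lambda^k$ are bounded. Every cluster point is a multiplier of $x^*$, and uniqueness gives convergence. Let $\gamma$ be the corresponding solution of (3.3), and put
$$\omega_k=\Pi z_k,\qquad w_k=\sum_C\lambda_i^ka_i(\omega_k),\qquad v_k=\nabla G_R(z_k)\lambda_R^k-\rho_k\nabla f(z_k)+e_k.$$
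Then $s_k=\Pi^Tw_k+v_k$ and $(\omega_k,w_k)\to\gamma$.

The pair $(\omega_k,w_k)$ need not lie in $\Gamma$. By Minty's theorem there is $(\omega_k',w_k')\in\Gamma$ with $\omega_k'+w_k'=\omega_k+w_k$, and these points also tend to $\gamma$. For $z'\in Q(\omega_k')$ we have $\Pi^Tw_k'\in\partial\Psi(z')$. Monotonicity of $\partial\Psi$ gives
$$0\le(s_k-\Pi^Tw_k')^T(z_k-z')=-\|\omega_k-\omega_k'\|^2+v_k^T(z_k-z').$$
Thus $v_k^T(z'-z_k)\le0$. By (3.2), for any positive numbers $\tau_k$, every cluster point of $v_k/\tau_k$ lies in $N_Q(z^*)$.

If $\|\lambda_R^k\|$ were not $O(\rho_k)$, then along a subsequence $\lambda_R^k\ne0$ and $\rho_k/\|\lambda_R^k\|\to0$. Taking $\tau_k=\|\lambda_R^k\|$ would contradict (3.4). Taking $\tau_k=\rho_k$ proves the last claim. ∎

### 3.2. The main results

**Theorem 3.5.** *For almost every $(p,q)$ the following holds. Let $x^*$ be stationary, and let $S$ be the set of all stationary points $x$ with $c(x)=c(x^*)$.*

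*(1) All points of $S$ have the same unique multiplier, and hence the same core.*

*(2) $z(S)=\{z\in Q:G_R(z)=0\}$, and Robinson's constraint qualification holds at every point of this set.*

*(3) A neighborhood of $S$ contains no other stationary points.*

*(4) If $\omega$ is a local minimizer of the core problem, every point of $S$ is a local minimizer of $c$. Otherwise none is.*

*In particular, if $x^*$ is a global minimizer of $c$, then (1.2) is equivalent to (2.6).*

*Proof.* By Lemma 3.2(2), all points of $S$ give the same pair $(C,\gamma)$. This proves (1) and one inclusion in (2). Conversely, let $z\in Q$ with $G_R(z)=0$. Since $\Pi z=\omega$, also $G_C(z)=0$. Moreover, $\nabla G(z)\lambda=\Pi^Tw\in\partial\Psi(z)$ and $\Psi(z)=c(x^*)$. Hence $z\in z(S)$. The constraint qualification is Lemma 3.2(3).

For (3), let stationary points converge to a point of $S$, and apply Lemma 3.4 with $\rho_k=0$. Eventually they have core $C$ and give solutions of (3.3) that tend to $\gamma$. Since $\gamma$ is isolated, they eventually belong to $S$.

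The first claim in (4) follows from $\Pi z(x)\in M$ and $c(x)\ge\Psi_C(\Pi z(x))$, with equality on $S$.

Suppose now that $\omega$ is not a local minimizer. The set $M$ is a manifold, because the vectors $\Pi^Ta_i$ are independent. Since $w$ is a subgradient normal to $M$, there is $\kappa>0$ with
$$\Psi_C(\omega')\ge\Psi_C(\omega)-\kappa\|\omega'-\omega\|^2\qquad(\omega'\in M\text{ near }\omega).$$
Take $\tilde\omega\in M$ with $\Psi_C(\tilde\omega)<\Psi_C(\omega)$ and $r=\|\tilde\omega-\omega\|$ small. Let $\omega_r$ minimize $\Psi_C+5\kappa\|\cdot-\tilde\omega\|^2$ over the points of $M$ within distance $r$ of $\tilde\omega$. On the boundary of this ball the function exceeds $\Psi_C(\omega)$. Hence $\omega_r$ is interior and $\Psi_C(\omega_r)<\Psi_C(\omega)$.

The function $\Psi_C$ is locally Lipschitz on $\operatorname{range}\Pi$. The multiplier rule therefore gives bounded $\lambda^r$ and $w_r\in\partial\Psi_C(\omega_r)$ with
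$$w_r=\sum_C\lambda_i^ra_i(\omega_r)+O(r).$$
Let $w'$ be a cluster point of $w_r$ as $r\to0$. Then $(\omega,w+t(w'-w))$ solves (3.3) for small $t\ge0$, so $w'=w$. Thus $(\omega_r,w_r)\to\gamma$.

By Lemma 3.3, each point of $z(S)$ is a limit of points $z_r\in Q(\omega_r)$ with $G_R(z_r)=0$. Since $\omega_r\in M$, these satisfy $G(z_r)=0$, and $\Psi(z_r)<c(x^*)$. So no point of $S$ is a local minimizer. ∎

To include the objective, let $J$ be the projection that sets the coordinates $y_i$, $i\in C$, to zero. These coordinates are constant on $Q(\omega)$, so a vector is normal to $Q(\omega)$ exactly when its image under $J$ is. Define the semialgebraic set
$$\mathcal G=\{(z,w,v):\ \Pi^Tw\in\partial\Psi(z),\ \ v\in N_{Q(\Pi z)}(z),\ \ Jv=v\},$$
which does not depend on $\theta$. Core KKT points with core $C$ correspond to the solutions $(z,w,v,\mu)\in\mathcal G\times\mathbb R^R$, with all $\lambda_i\neq0$, of
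$$\sigma_i+\lambda_i\nabla\varphi_i(A_iz)=0\ \ (i\in C),\qquad G(z)=0,\qquad v=J\big(\nabla G_R(z)\mu-\nabla f(z)\big). \tag{3.6}$$

**Theorem 3.6.** *For almost every $\theta$ the following hold.*

*(1) A stationary point is a local solution of (1.2) if and only if $\omega$ is a local minimizer of (2.5) and $z^*$ is a local minimizer of (2.6). Every local solution is a core KKT point.*

*(2) Every core KKT point gives a nondegenerate solution of (3.6), and its $\mu$ is unique.*

*(3) If (3.5) holds with $z_k\to z(x^*)$ and $0<\rho_k\to0$, then $x^*$ is a core KKT point and $\lambda_R^k/\rho_k\to\mu$. In particular, this applies to every limit of stationary points of $P_\rho$ as $\rho\to0$.*

*Proof.* (1) Near a local minimizer of $c$, all points with the same value are local minimizers, so they lie in $S$. The claim follows from Theorem 3.5 and the multiplier rule under (3.4).

(2) Map $\mathcal G$ to $\Gamma$ by $(z,w,v)\mapsto(\Pi z,w)$. Each nonempty fiber is the graph of the normal cone of a convex set in $\mathbb R^{n+|R|}$, which has dimension $n+|R|$ by Minty's theorem. Hence $\dim\mathcal G\le k:=\nu+n+|R|$. System (3.6) has
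$$(\nu-|C|)+m+(n+|R|)=k+|R|$$
equations.

Where all $\lambda_i\ne0$, its derivative in $(p_C,q,p_0,\mu)$ is block triangular and surjective. The first group of equations is controlled by $p_C$ and the second by $q$. The third is controlled by $(p_0,\mu)$, because $\partial G_R/\partial y_R$ is unit triangular. Lemma 3.1 applies. The admissible $\mu$ form a convex set of isolated points, so $\mu$ is unique.

(3) This follows from Lemma 3.4 and (2). ∎

**Corollary 3.7.** *Let $\Theta$ be an open set of parameters for which $\operatorname{argmin}c$ is nonempty and lies in a fixed compact set. Almost every $\theta\in\Theta$ has a neighborhood on which (1.2) has a unique solution that depends smoothly on the parameter.*

*Proof.* Let $S=\operatorname{argmin}c$. The concave function $p_0\mapsto\min_Sf$ is differentiable almost everywhere, and at such $p_0$ the solution $x^*$ is unique.

Let $x_k$ solve (1.2) for $\theta_k\to\theta$, and pass to a subsequence with $x_k\to\bar x$. Then $\bar x\in S$. By Lemma 3.4 with $\rho_k=0$, the points $x_k$ eventually have core $C$ and give solutions $\gamma_k\to\gamma$ of the perturbed core system. Every point of $Q(\omega_k)\cap\{G_R=0\}$ then minimizes the perturbed violation. By Lemma 3.3, such points approach $z^*$. Hence $f(\bar x)\le f(x^*)$, so $\bar x=x^*$.

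The point $z(x_k)$ minimizes the perturbed objective on that set, so it has normalized Fritz John multipliers. By (3.2) and (3.4), the multiplier of the objective stays away from zero. The resulting KKT multipliers tend to the unique $\mu$. Thus $x_k$ eventually lies on the smooth continuation of the nondegenerate solution of (3.6). ∎

## 4. The exact penalty optimization

In this section $\Psi$ is polyhedral and $\theta$ is as in Theorem 3.6. At a core KKT point, with $L=L(z^*)$, put
$$T=\{d\in L:\nabla G(z^*)^Td=0\},\qquad T_0=T\cap\ker\Pi,$$
$$H_1=-\sum_C\lambda_i\nabla^2G_i(z^*),\qquad H_2=\nabla^2f(z^*)-\sum_R\mu_i\nabla^2G_i(z^*).$$
The spaces $T$ and $T_0$ are defined at every stationary point. The matrix $H_1$ factors as $\Pi^T\hat H\Pi$, where $\hat H$ is the Hessian of $\omega\mapsto\sum_C\lambda_i\varphi_i(\xi_i)$.

We use the reduction lemma for a polyhedral convex function $\psi$ (see [14, Section 2E]). Near $(u,s)\in\operatorname{gph}\partial\psi$, this graph equals $(u,s)+\operatorname{gph}N_K$, where $K=\{d:\psi'(u;d)=s^Td\}$. It is locally affine only if $K$ is a subspace, and then $\operatorname{gph}N_K=K\times K^\perp$.

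**Lemma 4.1.** *At a stationary point, $\Gamma$ has tangent space $K\times K^\perp$ with $K=\Pi L$, and the critical cone of (2.5) is $\Pi T$. At a core KKT point, $\operatorname{gph}N_Q$ has tangent space $K_0\times K_0^\perp$ with $K_0=L\cap\ker\Pi$, and the critical cone of (2.6) is $T_0$.*

*Proof.* The tangent cone of $Q(\Pi z)$ at $z$ is $\{d\in\ker\Pi:\Psi'(z;d)\le0\}$, which depends only on the cell of $z$. Hence $\mathcal G$, like $\Gamma$, is a finite union of relatively open polyhedra. Such a set is locally a cone, so it is locally affine wherever it is a smooth manifold.

It follows that $K=\{\delta:\Psi_C'(\omega;\delta)=w^T\delta\}$ is a subspace, and (2.4) gives $\Pi L\subset K$. Conversely, let $\delta\in K$ and let $F$ be the cell of $z^*$. For small $t$, the point $(\omega+t\delta,w)$ lies in the same piece of $\Gamma$ as $\gamma$. Thus $\omega+t\delta\in\Pi F$, and $\delta\in\Pi L$.

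The critical cone of (2.5) is $\{\delta\in K:a_i^T\delta=0,\ i\in C\}$. It equals $\Pi T$, because by Lemma 3.2(4) a preimage of $\delta$ in $L$ can be corrected within $L\cap\ker\Pi$ to satisfy $\nabla G_R^Td=0$.

At a core KKT point, the slice of $\mathcal G$ with $\Pi z$ and $w$ fixed is locally affine. Hence so is $\operatorname{gph}N_Q$. The critical cone of $Q$ is therefore a subspace, and it must be the lineality space $K_0$ of the tangent cone. Intersecting it with $\ker\nabla G_R^T$ gives $T_0$. ∎

**Theorem 4.2.** *For almost every $\theta$, the following are equivalent at a core KKT point $x^*$.*

*(1) $x^*$ is a local solution of (1.2).*

*(2) $x^*$ is a limit of local minimizers of $P_{\rho_k}$ for some sequence $0<\rho_k\to0$.*

*(3) $H_1$ is positive semidefinite on $T$, and $H_2$ is positive semidefinite on $T_0$.*

*(4) $d^TH_1d>0$ for $d\in T\setminus T_0$, and $d^TH_2d>0$ for $d\in T_0\setminus\{0\}$.*

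*In this case $x^*$ is a strict local solution.*

*Proof.* (1)⇒(3). The function $\Psi$ is affine on $z^*+L$ near $z^*$. Apply the classical second-order necessary condition to $\Psi$ on $(z^*+L)\cap\{G=0\}$ and to $f$ on $(z^*+K_0)\cap\{G_R=0\}$. Both systems are regular by Lemma 3.2(4).

(2)⇒(3). Let $z_k$ and $\lambda^k$ correspond to the local minimizers. Since $L(z_k)\supset L$, the same necessary condition shows that $\rho_k\nabla^2f(z_k)-\sum_i\lambda_i^k\nabla^2G_i(z_k)$ is positive semidefinite on $T_k=L\cap\ker\nabla G(z_k)^T$.

By Lemma 3.2(4), $T_k\to T$ and $T_k\cap\ker\Pi\to T_0$. Letting $k\to\infty$ gives the claim for $H_1$. On $\ker\Pi$ the Hessians of the core elements vanish identically. There we can divide by $\rho_k$, and Theorem 3.6(3) gives the claim for $H_2$.

(3)⇒(4). Let $\delta\in\Pi T$ with $\delta^T\hat H\delta=0$. By semidefiniteness, $\hat H\delta\perp\Pi T$. Hence $\hat H\delta=\sum_C\dot\lambda_ia_i-\dot w$ for some $\dot\lambda$ and some $\dot w\in K^\perp$. Then $(\delta,\dot w)$ is tangent to $\Gamma$ and solves the homogeneous linearization of (3.3). Nondegeneracy gives $\delta=0$.

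Similarly, let $d\in T_0$ with $d^TH_2d=0$. Then $H_2d=\nabla G_R\dot\mu-\dot v$ with $\dot v\in K_0^\perp$. The vector $(d,0,J\dot v,\dot\mu)$ is tangent to $\mathcal G\times\mathbb R^R$ and solves the homogeneous linearization of (3.6). Hence $d=0$.

(4)⇒(1) and (2). By Lemma 4.1, (4) consists of the second-order sufficient conditions for (2.5) and (2.6). So $x^*$ is a strict local solution. Let $x_\rho$ minimize $P_\rho$ on a small closed ball about $x^*$. Then $f(x_\rho)\le f(x^*)$ and $c(x_\rho)\to c(x^*)$ as $\rho\to0$. Strictness forces $x_\rho\to x^*$, so $x_\rho$ is eventually interior. ∎

**Theorem 4.3.** *For almost every $\theta$, every local solution $x^*$ satisfies $\operatorname{dist}(x,S)=O\big((c(x)-c(x^*))^{1/2}\big)$ near $x^*$, and the following are equivalent.*

*(1) $x^*$ is a local minimizer of $P_\rho$ for all small $\rho>0$.*

*(2) $x^*$ is stationary for $P_\rho$ for some $\rho>0$.*

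*(3) $\nabla f(z^*)\perp T$.*

*(4) $T=T_0$.*

*(5) $\operatorname{dist}(x,S)=O(c(x)-c(x^*))$ near $x^*$.*

*Proof.* Put $\Delta=c(x)-c(x^*)\ge0$. We have $Q=\{z:\Pi z=\omega,\ \Psi(z)\le c(x^*)\}$. Hoffman's bound for this linear system gives $z'\in Q$ within $O(\|\Pi z(x)-\omega\|+\Delta)$ of $z(x)$. Under (3.4), Robinson's theorem [23] gives $\operatorname{dist}(z',z(S))=O(\|G_R(z')\|)$ for $z'\in Q$ near $z^*$. Since $G_R(z(x))=0$, we obtain
$$\operatorname{dist}(x,S)=O\big(\|\Pi z(x)-\omega\|+\Delta\big). \tag{4.1}$$
Also $\Delta\ge\Psi_C(\Pi z(x))-\Psi_C(\omega)$. By Theorem 4.2(4), the core problem has quadratic growth at $\omega$. This proves the first assertion.

If (4) holds, the critical cone $\Pi T$ of the core problem is zero. Its growth is then linear, and (4.1) gives (5). Since $f$ is locally Lipschitz, (5) implies (1), and (1) implies (2).

Under (2), we have $\rho\nabla f+s'=\nabla G\lambda'$ and $s=\nabla G\lambda$ with $s,s'\in\partial\Psi(z^*)$. Since $s-s'\perp L$, subtraction gives (3).

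It remains to prove (3)⇒(4). Fix $(p,q)$, a solution $(C,\gamma)$ of (3.3) with nonzero critical cone, and a cell $F$. By Lemma 3.2(4), the set $Z=F\cap Q\cap\{G_R=0\}$ is a manifold with tangent spaces $T_0$, and the spaces $T$ form a smooth vector bundle over it. Lemma 4.1 gives $\dim T>\dim T_0$.

Projection onto the $x$-coordinates is injective on $T$. Denote its image by $T_x$. Condition (3) at a point of $Z$ means $p_0\in-\nabla f^0(x)+T_x^\perp$. Such $p_0$ lie in a smooth image of a manifold of dimension $\dim T_0+n-\dim T<n$, which is a null set. There are only countably many choices of $(C,\gamma,F)$. ∎

For the plain sparse model, write $X_B=\bigcup_{i\in B}X_i$. Let $\mathcal A$ index the constraints whose value at $x^*$ is zero, and let $\mathcal V$ index the violated constraints.

**Corollary 4.4.** *Consider the plain sparse model with the $\ell_1$ measure. For almost every $\theta$, the following are equivalent at every local solution $x^*$.*

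*(1) $x^*$ is a local minimizer of $P_\rho$ for all small $\rho>0$.*

*(2) $x^*$ is DL-stationary.*

*(3) There is $B\subset\mathcal A$ with $|B|=|X_B|$ and $X_{\mathcal V}\subset X_B$.*

*(4) Every maximum matching between the constraints in $\mathcal A$ and the variables they contain covers $X_{\mathcal V}$.*

*Proof.* Here $T$ can be identified with the null space of the active gradients. Clearly (1) implies (2). Subtracting the stationarity equation of $c$ from the DL equation shows that $\nabla f$ is a combination of the active gradients. So (2) implies (1) by Theorem 4.3.

We have $\mathcal V\subset C\subset\mathcal V\cup\mathcal A$. By Lemma 3.2(4), the active gradients are independent, so $|B|\le|X_B|$ for all $B\subset\mathcal A$. The same lemma shows that the gradients indexed by $\mathcal A\setminus C$ remain independent after the coordinates in $X_C$ are deleted. Therefore
$$\dim T-\dim T_0=|X_C|-|\mathcal A\cap C|.$$
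If this number is zero, then $B=\mathcal A\cap C$ has $X_B=X_C$ and satisfies (3).

Conversely, let $B$ satisfy (3). Its gradients span the coordinate space of $X_B$, which contains the gradients of the violated constraints. Independence forces $\lambda_i=0$ for $i\in\mathcal A\setminus B$. Thus $\mathcal A\cap C\subset B$ and $X_C\subset X_B$. The second independence property gives $|B\setminus C|\le|X_B|-|X_C|$, that is, $|\mathcal A\cap C|\ge|X_C|$. Hence $T=T_0$.

Finally, by Hall's theorem all of $\mathcal A$ can be matched. A variable is used in every such matching exactly when it lies in $X_B$ for some $B$ with $|B|=|X_B|$. These sets $B$ are closed under unions, because $|X_B|-|B|$ is nonnegative and submodular. So (3) and (4) are equivalent. ∎

The criterion agrees with the computations in [20]. It fails at the limits found for (TP1) and (TP2), where $\rho$ was driven to $10^{-9}$. It holds for (TP4), where $\rho$ stayed at $0.1$. The DL-stationary point of (TP3) is exceptional: it ceases to be DL-stationary when any nonzero multiple of $x_2$ is added to the objective.

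## 5. A penalty SQP algorithm

We return to a general convex semialgebraic $\Psi$. By Theorem 4.3, minimizing $P_\rho$ for a fixed $\rho$ does not solve (1.2) in general. By Lemma 3.4, however, it reveals the core once $\rho$ is small.

Given $C$ and a triple $\bar u=(\bar z,\bar\lambda_C,\bar\mu)$, form $H_1$ and $H_2$ at $\bar u$ as in Section 4, and write $d=z-\bar z$. The first subproblem is
$$\min_z\ \Psi(z)+\tfrac12d^TH_1d\quad\text{s.t.}\quad G_C(\bar z)+\nabla G_C(\bar z)^Td=0. \tag{5.1}$$
Let $\hat z$ be a stationary point, with multiplier $\lambda_C$. Apart from $\Psi$, this problem depends on $z$ only through $\Pi z$, so $\hat z\in Q(\Pi\hat z)$. The second subproblem is
$$\min_z\ \nabla f(\bar z)^Td+\tfrac12d^TH_2d\quad\text{s.t.}\quad z\in Q(\Pi\hat z),\quad G_R(\bar z)+\nabla G_R(\bar z)^Td=0, \tag{5.2}$$
where $Q(\Pi\hat z)=\{z:\Pi z=\Pi\hat z,\ \Psi(z)\le\Psi(\hat z)\}$. For the $\ell_1$ measure, both subproblems are quadratic programs.

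If $z$ is a KKT point of (5.2) with multiplier $\mu$, we call $u=(z,\lambda_C,\mu)$ a **successor** of $\bar u$. Writing out the first-order conditions shows that the successors are exactly the solutions in $\mathcal G\times\mathbb R^R$ of equations (3.6) linearized at $\bar u$.

**Algorithm 5.1.** Given $\rho_0\in(0,1)$, set $k=0$.

**Step 1 (penalty problem).** Find $z_k$, $\lambda^k$ and $s_k\in\partial\Psi(z_k)$ such that
$$\|G(z_k)\|+\|\rho_k\nabla f(z_k)+s_k-\nabla G(z_k)\lambda^k\|\le\rho_k^2.$$

**Step 2 (estimate the core).** Set $C=\{i:|\lambda_i^k|\ge\sqrt{\rho_k}\}$ and $u_0=(z_k,\lambda_C^k,\lambda_R^k/\rho_k)$.

**Step 3 (inner iterations).** For $j=0,1,\dots$, let $u_{j+1}$ be a successor of $u_j$ nearest to $u_j$. Go to Step 4 if there is none, if $\|u_{j+1}-u_j\|>2^{-j}$, or if a component of the new $\lambda_C$ has modulus below $\sqrt{\rho_k}/2$.

**Step 4 (update the parameter).** Set $\rho_{k+1}=\rho_k/10$, increase $k$ by one, and go to Step 1.

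Step 1 can be carried out by a line-search penalty SQP method such as the inner method of [20]. Once its step $d$ at $x$ is small enough, the point $z(x)+z'(x)d$ passes the test. The square-root threshold follows [17], and the choice of the nearest solution follows [3].

## 6. Global and local convergence

**Lemma 6.1.** *Let $\theta$ be as in Theorem 3.6, and let $u^*=(z^*,\lambda_C,\mu)$ belong to a core KKT point with core $C$. Every $\bar u$ near $u^*$ has a unique nearest successor $u^+$, and*
$$\|u^+-u^*\|=O(\|\bar u-u^*\|^2).$$

*Proof.* Let $U^*$ be the corresponding solution of (3.6). The variables $\sigma$ and $v$ enter (3.6) linearly with constant coefficients. Hence the linearized equations depend only on $\bar u$, and their residual at $U^*$ is $O(\|\bar u-u^*\|^2)$.

Near $U^*$ the set $\mathcal G\times\mathbb R^R$ is a smooth manifold. For $\bar u=u^*$, the linearized equations have the nondegenerate zero $U^*$ on it. By the implicit function theorem, for nearby $\bar u$ they have exactly one zero in a fixed neighborhood of $U^*$, at distance $O(\|\bar u-u^*\|^2)$.

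The linearized equations express $\sigma$ and $v$ continuously in terms of $(\bar u,u)$. Every other successor therefore stays a fixed distance from $u^*$, and cannot be the nearest one. ∎

**Theorem 6.2.** *For almost every $\theta$, the following holds for every run of Algorithm 5.1 in which the points $z_k$ are bounded. The penalty parameter is reduced only finitely often, and the last inner sequence $\{u_j\}$ converges Q-quadratically to the triple of a core KKT point.*

*Proof.* Suppose Step 4 is reached infinitely often. Then $\rho_k\to0$, and along a subsequence $z_k\to z^*$ with $G(z^*)=0$. By Theorem 3.6(3), the limit is a core KKT point.

Along this subsequence, the core multipliers tend to nonzero limits and the others are $O(\rho_k)$. So Step 2 eventually finds the true core, and $u_0\to u^*$. By Lemma 6.1, for large $k$ the distance to $u^*$ starts below $1/2$ and is at least halved at each inner iteration. The core multipliers also stay bounded away from zero. Hence Step 3 never exits, a contradiction.

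In the last inner sequence the steps are summable, so $u_j$ converges. The associated $w$ and $v$ converge as well, because the linearized equations determine them. The limit satisfies equations (3.6) and $\Pi^Tw\in\partial\Psi(z)$, and all its $\lambda_i$, $i\in C$, are nonzero.

Thus $C$ is the core of the limit, and $(\Pi z,w)\in\Gamma^\circ$ by Lemma 3.2(1). Now (3.2) gives $v\in N_Q(z)$, so the limit is a core KKT point. Lemma 6.1 gives the rate. ∎

For polyhedral $\Psi$, one more test gives local optimality. Evaluate $L,T,T_0,H_1,H_2$ at $u_{j+1}$, and go to Step 4 also when condition (3) of Theorem 4.2 fails there.

**Theorem 6.3.** *Let $\Psi$ be polyhedral, and suppose Step 1 returns local minimizers of $P_{\rho_k}$. With the additional test, Theorem 6.2 remains true, and the limit is a strict local solution of (1.2).*

*Proof.* In the first part of the preceding proof, the cluster point now satisfies Theorem 4.2(2), and hence Theorem 4.2(4). We show that the new test is passed near it.

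There $\mathcal G$ is locally affine. Along any line in $\mathcal G$ through the solution, $\Psi$ has the continuous subgradient selection $\Pi^Tw$, so it is differentiable along that line. Hence the successors stay in the cell of $z^*$. By Lemma 3.2(4), their spaces $T$ and $T_0$ are close to those at $z^*$. Since $H_1$ always annihilates $T_0$, the strict inequalities in Theorem 4.2(4) persist. So the test is passed, and $\rho$ is again reduced only finitely often.

Near the limit of the last inner sequence, the space $L$ of each iterate contains that of the limit. By Lemma 3.2(4), the semidefiniteness conditions pass to the limit. Theorem 4.2 completes the proof. ∎

## 7. Conclusion

Within any fixed model structure, almost every optimization with least constraint violations splits into a nondegenerate core problem, which determines the violation, and a regular feasible problem, which determines the solution. For sparse constraints and the $\ell_1$ measure, the DL-stationary solutions are those at which a square subsystem of active constraints fixes all variables of the violated constraints. Quadratic convergence with a penalty parameter bounded away from zero does not require this property.

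The results use independent perturbations of the elements, so they do not cover models in which copies of one function must remain identical. The algorithm is a local method and can still converge to an infeasible local solution of a feasible problem. We have not tested it numerically.
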